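# A Short Proof of Local Quadratic Convergence for the Convex Composite Gauss–Newton Method at Regular Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burke and Ferris proved that their Gauss–Newton method for minimizing $h\circ F$ converges quadratically, in both iterates and values, when it is started near a regular point of the inclusion $F(x)\in C$. Here $h$ is a finite-valued convex function on $\mathbb R^m$, $C$ is a set of weak sharp minima for $h$, and $F'$ is Lipschitz near the regular point. A short, self-contained proof of the full theorem is given. One separation argument bounds the step by the residual, and a sequence of nested balls then yields convergence and its rate. No duality theorem, open mapping theorem or majorizing sequence is used. Under the same hypotheses at a cluster point, the quadratic rate of the line-search version follows in a few lines.

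## 1 Introduction

The classical Gauss–Newton method treats a system $F(x)=0$ by repeatedly minimizing the norm of a linearization of $F$. Putting a general convex function in place of the norm gives a method for the *convex composite* problem

$$\min_x\ f(x):=h(F(x)). \tag{$\mathcal P$}$$

Throughout, $F\colon\mathbb R^n\to\mathbb R^m$ is of class $C^1$, and $h\colon\mathbb R^m\to\mathbb R$ is convex and attains its minimum value $h_{min}$. The set $C:=\arg\min h$ is then nonempty, closed and convex, and every solution of the inclusion

$$F(x)\in C \tag{1}$$

solves $\mathcal P$.

Womersley [18] obtained a quadratic rate for a method of this kind at a strongly unique minimizer of $f$. Newton methods for inclusions such as (1) go back to Robinson [12] and Maguregui [10]. Burke and Ferris [1, Theorem 4.2] connected these two lines of work. They proved local quadratic convergence when $C$ is a set of weak sharp minima for $h$ and $F'$ is Lipschitz near a regular point of (1). The solutions need not be isolated. The purpose of this note is to give a simpler proof of their theorem.

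The main difficulty is to show that, near a regular point, the linearization of (1) has a solution whose length is bounded by a fixed multiple of $\operatorname{dist}(F(x)\mid C)$. Maguregui draws such an estimate from the Robinson–Ursescu theorem [14, 17]. Burke and Ferris first prove the equivalence of five forms of regularity, using polarity, relative interiors and Rådström's cancellation lemma. They then apply Fenchel duality and a dual formula for the distance function. Their proof is completed by an induction with doubly exponential bounds and by a separate lemma that converts a rate for the steps into a rate for the errors.

Later work has strengthened the conclusions drawn from this estimate. Li and Wang [9] showed that quadratic convergence of the iterates does not require weak sharpness. Li and Ng [8] made a version of the estimate into a hypothesis, called *quasi-regularity*, and developed a semilocal theory using majorizing functions. Ferreira, Gonçalves and Oliveira [4] simplified that theory, but at regular points they quote the estimate from Burke and Ferris [4, Proposition 17]. Quasi-regularity is also assumed in the analysis of a proximal variant by Hu, Li and Yang [7]. We do not pursue the refined convergence criteria of [4, 8].

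The main simplification offered here is a direct proof of the estimate from the definition of regularity. If the estimate fails, then the image of a certain ball under the linearization misses $C$, and the separating vectors accumulate at a vector that regularity forbids. This one paragraph replaces both Lemma 3.2 and Proposition 3.3 of [1] in the proof of the theorem. I have not found this argument in the literature on the method. For the rest, we attach to each point a ball whose radius is proportional to its residual, and observe that these balls are nested along the iteration. This replaces the induction and the conversion lemma. The results themselves are known, and the sources of the individual ideas are recorded in the remarks.

Section 2 states the algorithm. Section 3 proves the estimate, Section 4 proves the convergence theorem, and Section 5 treats the line search.

The norms on $\mathbb R^n$ and $\mathbb R^m$ are arbitrary, and matrices carry the induced norm. We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$, $\langle\cdot,\cdot\rangle$ for the usual inner product, and $\operatorname{dist}(y\mid U):=\inf_{u\in U}\|y-u\|$. The *residual* of (1) is the continuous function

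$$r(x):=\operatorname{dist}(F(x)\mid C).$$

Apart from compactness, we use only three textbook facts.

- **(A)** If $U,W\subset\mathbb R^m$ are disjoint nonempty convex sets, there is a $v$ with $\|v\|=1$ and $\langle v,u\rangle\le\langle v,w\rangle$ for all $u\in U$ and $w\in W$ [15, Theorem 11.3].
- **(B)** If $F'$ has Lipschitz constant $L$ on the segment $[x,x+d]$, then $\|F(x+d)-F(x)-F'(x)d\|\le\frac L2\|d\|^2$ [11, 3.2.12].
- **(C)** A finite-valued convex function on $\mathbb R^m$ is Lipschitz on every bounded set [15, Theorem 10.4].

## 2 The Algorithm

Fix $\eta\ge1$ and $\Delta\in(0,+\infty]$, and let

$$D_\Delta(x):=\arg\min\{h(F(x)+F'(x)d)\mid \|d\|\le\Delta\}.$$

Call $d$ an *admissible step* at $x$ if

$$d\in D_\Delta(x)\quad\text{and}\quad\|d\|\le\eta\operatorname{dist}(0\mid D_\Delta(x)). \tag{2}$$

The method of Burke and Ferris is the following.

**Algorithm 1:** Start from $x^0\in\mathbb R^n$. For $k=0,1,\dots$, choose any admissible step $d^k$ at $x^k$. Stop if $d^k=0$, and otherwise put $x^{k+1}:=x^k+d^k$.

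A run that stops is regarded as continuing with zero steps. These steps are admissible, so finite termination needs no separate treatment. Quadratic convergence always means Q-quadratic convergence: the errors $e_k$ tend to zero, and $e_{k+1}$ is eventually bounded by a constant multiple of $e_k^2$.

The rate for the function values depends on a growth condition introduced by Ferris [5].

**Definition 2.1** *We call $C$ a set of* weak sharp minima *for $h$ if, for some $\alpha>0$,*

$$h(y)-h_{min}\ge\alpha\operatorname{dist}(y\mid C)\quad\text{for all }y\in\mathbb R^m. \tag{3}$$

## 3 Regularity

The next definition is [1, Definition 3.1] with the normal cone written out.

**Definition 3.1** *A solution $\bar x$ of (1) is a* regular point *if $v=0$ is the only vector that satisfies*

$$F'(\bar x)^Tv=0\quad\text{and}\quad\langle v,\,y-F(\bar x)\rangle\le0\ \text{ for all }y\in C. \tag{4}$$

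**Proposition 3.2** *Let $\bar x$ be a regular point of (1). There is a $\beta>0$ such that, whenever $\|x-\bar x\|\le1/\beta$, some $d\in\mathbb R^n$ satisfies*

$$F(x)+F'(x)d\in C\quad\text{and}\quad\|d\|\le\beta\,r(x).$$

**Proof** Suppose that the assertion fails for each $\beta=j=1,2,\dots$. Then there are points $z^j\to\bar x$ such that, with $r_j:=r(z^j)$, the convex set $F(z^j)+jr_jF'(z^j)\mathbb B$ misses $C$. In particular $F(z^j)\notin C$, so $r_j>0$. By (A), there are unit vectors $v^j$ with

$$\langle v^j,\,y-F(z^j)\rangle\le jr_j\,\langle v^j,F'(z^j)u\rangle\quad\text{for all }y\in C,\ u\in\mathbb B. \tag{5}$$

Along a subsequence, $v^j\to v\ne0$. We pass to the limit in (5) in two ways.

First take $u=0$. This gives $\langle v,y-F(\bar x)\rangle\le0$ for all $y\in C$.

Next take for $y$ a point $y^j\in C$ nearest to $F(z^j)$, and divide by $jr_j$. The vector $(y^j-F(z^j))/(jr_j)$ has norm $1/j$, so in the limit $0\le\langle v,F'(\bar x)u\rangle$ for all $u\in\mathbb B$. Hence $F'(\bar x)^Tv=0$.

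Thus the nonzero vector $v$ satisfies (4), contrary to regularity. □

**Remark:** The estimate is that of [1, Proposition 3.3], and it descends from Robinson's work [14]. Normalizing multipliers and passing to a limit is a standard way to use a condition such as (4); see [16, Chapter 6]. Separation also occurs in [1, Lemma 3.2], where it serves to compare forms of regularity. Here it is applied at the moving point $z^j$, to the image of a ball whose radius is scaled by the residual. Solvability, the bound on the solution, and uniformity in $x$ therefore come out together.

## 4 Quadratic Convergence

Parts (a) and (b) below together give Theorem 4.2 of [1]. That weak sharpness can be omitted from (a) is due to Li and Wang [9].

**Theorem 4.1** *Suppose that $\bar x$ is a regular point of (1) and that $F'$ is Lipschitz near $\bar x$. Then $\bar x$ has a neighborhood $\mathcal M$ such that Algorithm 1 is well defined for every $x^0\in\mathcal M$. Every run started in $\mathcal M$ has the following properties, with constants $K,Q>0$ that do not depend on the run.*

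*(a) The iterates stay in $\mathcal M$ and converge to a point $x^*$ with $F(x^*)\in C$. Thus $x^*$ solves $\mathcal P$ and $f(x^k)\to h_{min}$. Moreover,*

$$\|x^{k+1}-x^*\|\le4K\,\|x^k-x^*\|^2\quad\text{for all }k\ge0.$$

*(b) If $C$ is a set of weak sharp minima for $h$, then also*

$$f(x^{k+1})-h_{min}\le Q\,\big(f(x^k)-h_{min}\big)^2\quad\text{for all }k\ge0.$$

**Proof** Take $\beta$ from Proposition 3.2, let $L>0$ be a Lipschitz constant for $F'$ near $\bar x$, and put $K:=\eta\beta L$. Choose $0<\delta\le\min\{1/\beta,\,1/K,\,\Delta\}$ so small that the constant $L$ is valid on $\bar x+\delta\mathbb B$. Define

$$\rho(x):=2\eta\beta\,r(x),\qquad\mathcal M:=\{x\mid\|x-\bar x\|+\rho(x)\le\delta\}.$$

Since $\rho$ is continuous and $\rho(\bar x)=0$, the set $\mathcal M$ is a neighborhood of $\bar x$.

*One step.* Let $x\in\mathcal M$. Proposition 3.2 gives a $\hat d$ with $F(x)+F'(x)\hat d\in C$ and $\|\hat d\|\le\rho(x)/(2\eta)\le\Delta$. As $C=\arg\min h$, it follows that

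$$D_\Delta(x)=\{d\mid\|d\|\le\Delta,\ F(x)+F'(x)d\in C\}.$$

This set is closed and contains $\hat d$. It therefore has an element of least norm, so an admissible step exists. By (2), every admissible step $d$ satisfies

$$F(x)+F'(x)d\in C\quad\text{and}\quad\|d\|\le\eta\|\hat d\|\le\tfrac12\rho(x). \tag{6}$$

In particular, the segment $[x,x+d]$ lies in $\bar x+\delta\mathbb B$, and $K\|d\|\le K\delta/2\le\frac12$. By (B) and the inclusion in (6), $r(x+d)\le\frac L2\|d\|^2$. Hence

$$\rho(x+d)\le K\|d\|^2\le\tfrac12\|d\|\le\tfrac14\rho(x). \tag{7}$$

From (6) and (7) we get $\|d\|+\rho(x+d)\le\rho(x)$. By the triangle inequality,

$$x+d\in\mathcal M\quad\text{and}\quad(x+d)+\rho(x+d)\mathbb B\ \subset\ x+\rho(x)\mathbb B. \tag{8}$$

*The iterates.* By (8), a run started in $\mathcal M$ is well defined and stays in $\mathcal M$, and the closed balls $x^k+\rho(x^k)\mathbb B$ are nested. Let $x^*$ be a point common to all of them. By (7),

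$$e_k:=\|x^k-x^*\|\le\rho(x^k)\to0.$$

Continuity gives $\rho(x^*)=0$, that is, $F(x^*)\in C$. Using (7) again,

$$e_{k+1}\le\rho(x^{k+1})\le K\|d^k\|^2\le\tfrac12\|d^k\|.$$

Thus $\|d^k\|\le e_k+e_{k+1}\le e_k+\frac12\|d^k\|$, so $\|d^k\|\le2e_k$ and $e_{k+1}\le4Ke_k^2$. This proves (a).

*The values.* By (C), $h$ has a Lipschitz constant $\Lambda>0$ on the bounded set

$$\{F(z)+F'(z)w\mid z\in\bar x+\delta\mathbb B,\ w\in\delta\mathbb B\}.$$

This set contains $F(x^{k+1})$. It also contains $F(x^k)+F'(x^k)d^k$, where $h$ takes the value $h_{min}$ by (6). Applying (B), (6) and (3) in turn, we obtain

$$f(x^{k+1})-h_{min}\le\frac{\Lambda L}2\|d^k\|^2\le\frac{\Lambda L}2\big(\eta\beta\,r(x^k)\big)^2\le\frac{\Lambda L\eta^2\beta^2}{2\alpha^2}\big(f(x^k)-h_{min}\big)^2.$$

This proves (b). □

**Remarks:**

1. The ingredients of this proof are familiar. Pairing a bound on the step with a quadratic decrease of the residual is the usual approach to Newton-type methods at nonisolated solutions [3, 6, 19]. Nested balls are implicit in majorization proofs of Kantorovich's theorem [11, Chapter 12], and regions invariant under the iteration are used in [4]. Here the radius is a fixed multiple of the residual, so no auxiliary scalar iteration has to be analyzed. The comparison of $\|d^k\|$ with $e_k$ is the observation of Dennis and Moré [2] that steps and errors are comparable under superlinear convergence.

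2. The proof does not rely on an error bound for the nonlinear inclusion (1). It produces one: for $\eta=1$, the inequality $e_0\le\rho(x^0)$ shows that
$$\operatorname{dist}(x\mid F^{-1}(C))\le2\beta\,r(x)\quad\text{for all }x\in\mathcal M.$$
For Lipschitz $F'$, this is the bound of Robinson [13] on which [1, Proposition 3.4] rests.

3. Regularity is sometimes defined by condition (4) alone, without requiring $F(\bar x)\in C$; see [4, Definition 3]. The proof of Proposition 3.2 never uses that requirement. The proof of Theorem 4.1 uses it only to show that $\mathcal M$ is a neighborhood of $\bar x$. The theorem therefore also holds for the wider definition, provided that $2\eta\beta\,r(\bar x)<\delta$ with $\beta$ and $\delta$ chosen as above.

## 5 Globalization by a Line Search

Burke and Ferris globalize the method by backtracking.

**Algorithm 2:** Fix $c,\gamma\in(0,1)$. Proceed as in Algorithm 1, but put $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which

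$$f(x^k+td^k)-f(x^k)\le ct\,\big[h(F(x^k)+F'(x^k)d^k)-f(x^k)\big]. \tag{9}$$

Their rate result for this algorithm [1, Theorem 5.2] follows directly from Theorem 4.1.

**Theorem 5.1** *Let $\bar x$ be a cluster point of a sequence $\{x^k\}$ generated by Algorithm 2. Suppose that $\bar x$ is a regular point of (1), that $F'$ is Lipschitz near $\bar x$, and that $C$ is a set of weak sharp minima for $h$. Then $t_k=1$ for all large $k$, and both $x^k\to\bar x$ and $f(x^k)\to h_{min}$ quadratically.*

**Proof** Write $g:=f-h_{min}$, and take $\mathcal M$ and $Q$ from Theorem 4.1. The set

$$\mathcal M':=\{x\in\mathcal M\mid Qg(x)\le1-c\}$$

is a neighborhood of $\bar x$, so it contains some iterate. Whenever $x^k\in\mathcal M'$, Theorem 4.1 applied with starting point $x^k$ gives $x^k+d^k\in\mathcal M$ and

$$g(x^k+d^k)\le Qg(x^k)^2\le(1-c)\,g(x^k).$$

Hence $x^k+d^k\in\mathcal M'$ and $f(x^k+d^k)-f(x^k)\le c\,[h_{min}-f(x^k)]$. Since $h\ge h_{min}$, inequality (9) holds with $t=1$. Therefore $t_k=1$ and $x^{k+1}\in\mathcal M'$.

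A tail of $\{x^k\}$ is thus a run of Algorithm 1 started in $\mathcal M$. By Theorem 4.1, the iterates and the values converge quadratically, and the limit of the iterates must be their cluster point $\bar x$. □

## References

[1] J.V. Burke and M.C. Ferris. A Gauss–Newton method for convex composite optimization. Computer Sciences Technical Report 1176, University of Wisconsin, Madison, 1993. Revised version in *Mathematical Programming*, 71:179–194, 1995. Result numbers refer to the report.

[2] J.E. Dennis and J.J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28:549–560, 1974.

[3] F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

[4] O.P. Ferreira, M.L.N. Gonçalves, and P.R. Oliveira. Convergence of the Gauss–Newton method for convex composite optimization under a majorant condition. *SIAM Journal on Optimization*, 23:1757–1783, 2013. Result numbers refer to arXiv:1107.3796.

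[5] M.C. Ferris. *Weak Sharp Minima and Penalty Functions in Mathematical Programming.* PhD thesis, University of Cambridge, 1988.

[6] A. Fischer. Local behavior of an iterative framework for generalized equations with nonisolated solutions. *Mathematical Programming*, 94:91–124, 2002.

[7] Y. Hu, C. Li, and X. Yang. On convergence rates of linearized proximal algorithms for convex composite optimization with applications. *SIAM Journal on Optimization*, 26:1207–1235, 2016.

[8] C. Li and K.F. Ng. Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization. *SIAM Journal on Optimization*, 18:613–642, 2007.

[9] C. Li and X. Wang. On convergence of the Gauss–Newton method for convex composite optimization. *Mathematical Programming*, 91:349–356, 2002.

[10] J. Maguregui. A modified Newton algorithm for functions over convex sets. In O.L. Mangasarian, R.R. Meyer, and S.M. Robinson, editors, *Nonlinear Programming 3*, pages 461–473. Academic Press, 1978.

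[11] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[12] S.M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numerische Mathematik*, 19:341–347, 1972.

[13] S.M. Robinson. Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13:497–513, 1976.

[14] S.M. Robinson. Regularity and stability for convex multivalued functions. *Mathematics of Operations Research*, 1:130–143, 1976.

[15] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[16] R.T. Rockafellar and R.J-B. Wets. *Variational Analysis.* Springer, 1998.

[17] C. Ursescu. Multifunctions with convex closed graph. *Czechoslovak Mathematical Journal*, 25:438–441, 1975.

[18] R.S. Womersley. Local properties of algorithms for minimizing nonsmooth composite functions. *Mathematical Programming*, 32:69–89, 1985.

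[19] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementum*, 15:239–249, 2001.
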